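# On the Reliability Function of Continuous-Time Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reliability function of every stationary continuous-time memoryless channel without feedback is shown to equal the random coding exponent at all positive rates. The alphabets and the fixed list size are arbitrary. The inputs are step functions with no limit on the switching rate, and their compositions may be confined to any convex set. For stationary discrete-time memoryless channels without feedback or input constraints, Berlekamp's zero-rate formula is extended to arbitrary alphabets, and the channels on which random coding is optimal at every rate are characterized. The converse bounds are obtained by using the uniform convexity of $L^\tau$ spaces in place of the finiteness of the input set.

## I. Introduction

For channels with finite alphabets, the work of the sixties determined the reliability function, i.e. the best exponential decay rate of the error probability, in two regimes:

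(i) Above the critical rate, the random coding bound [2] meets the sphere packing bound [4].

(ii) As the rate goes to zero, the expurgated bound [2] meets Berlekamp's zero-rate bound [4], [5].

The sphere packing bound has since been extended to arbitrary alphabets with Augustin's information measures [6]–[8]. To our knowledge, the zero-rate bound has not. Berlekamp's proof tracks the frequency of each input letter. The extensions to list decoding [9], [10] and to channels with input-dependent states [11] also assume a finite input set.

Between these regimes the reliability function is unknown in general, but it is known at all rates for a few channels. The main examples are the infinite-bandwidth Gaussian channel [3] and the Poisson channel, which was solved by Wyner [12]. There are related results for the two-user Poisson channel [13], the one-cold Poisson channel [14], the very noisy limit [3], and binary-input energy-limited channels [15]. Each rests on a calculation specific to its model.

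In this paper, we show that the Gaussian and Poisson results are instances of a general law. Consider any stationary continuous-time memoryless channel without feedback, with step-function inputs and a convex composition constraint. For list size $L$, its reliability function is
$$E(R)=\sup_{\frac1{L+1}\le\alpha<1}\ \frac{1-\alpha}{\alpha}\,(C_\alpha-R)\qquad\forall R>0,$$
where $C_\alpha$ is the Augustin capacity per unit time. No continuity, compactness, peak or moment hypothesis is needed. The value can lie strictly below both the sphere packing bound and the straight-line bound of [4]; see Example 3.

The converse starts from the observation that sending a waveform of duration $T$ is no more informative than sending a time-compressed copy of it $\lfloor T\rfloor$ times. Every code is therefore dominated by a repetition code on a channel whose letters are waveforms. That channel has exponentially many letters even when the original input is binary, so we need low-rate bounds that do not depend on the alphabet. Cheng and Nakiboğlu [1] overcame a similar lack of compactness, in proving the existence of the Augustin mean, by lifting probability measures to a uniformly convex $L^\tau$ space. We apply this lifting to the codewords.

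In §II, we fix the notation and recall the random coding bound. In §III, we show that every large enough set of codewords contains $L+1$ that are hard to tell apart. In §IV, we turn this into a converse at every rate. It yields the bound for repetition codes (Theorem 1) and Berlekamp's formula for unconstrained channels with arbitrary alphabets (Theorem 2). In §V, we prove the continuous-time result (Theorem 3) and evaluate it for channels with Gaussian and Poisson outputs. In §VI, we compare the argument with earlier ones.

## II. Preliminaries

A channel $V$ assigns a probability measure $V(x)$ on a measurable space to each element $x$ of an arbitrary set $\mathscr X$. We write $\mathcal P(\mathscr X)$ for the finitely supported probability mass functions on $\mathscr X$. Each integral below involves finitely many measures, which we identify with their densities with respect to a dominating measure.

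The list size $L\in\mathbb Z_+$ is fixed throughout, and all constants may depend on it. The parameters $\rho\in(0,L]$ and $\alpha$ are always related by $\alpha=\frac1{1+\rho}$.

**Definition 1.** The Rényi divergence, the Augustin information and the Augustin capacity of order $\alpha$ are
$$D_\alpha(w\|q)\triangleq\tfrac1{\alpha-1}\ln\!\int\! w^\alpha q^{1-\alpha},\qquad I_\alpha(p;V)\triangleq\inf_q\sum_xp(x)D_\alpha(V(x)\|q),\qquad C_\alpha\triangleq\sup_{p\in\mathcal P(\mathscr X)}I_\alpha(p;V),$$
where $q$ ranges over probability measures. The random coding exponent is
$$E_r(R)\triangleq\sup_{0<\rho\le L}\,[E_0(\rho)-\rho R],\qquad\text{where } E_0(\rho)\triangleq\rho\,C_\alpha. \tag{1}$$

We write $D_1$ for the Kullback–Leibler divergence. The Rényi divergence is additive over products, obeys the data processing inequality, and is nondecreasing in its order [16]. Since $\rho D_\alpha(w\|q)=D_{1-\alpha}(q\|w)$, the function $E_0$ is nondecreasing. Hence $E_r(R)\uparrow E_0(L)$ as $R\downarrow0$.

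We use two known facts. First, if $C_\alpha<\infty$, there is a probability measure $q$, the *Augustin center*, with $D_\alpha(V(x)\|q)\le C_\alpha$ for all $x$ [7, Thm. 1]. Equivalently,
$$\int V(x)^\alpha q^{1-\alpha}\ge e^{-\alpha E_0(\rho)}\qquad\forall x\in\mathscr X. \tag{2}$$
Second, the infimum defining $I_\alpha(p;V)$ is finite and is attained by the *Augustin mean* $q_{\alpha,p}$, which satisfies
$$q_{\alpha,p}^{\,\alpha}=\sum_xp(x)\,e^{(1-\alpha)D_\alpha(V(x)\|q_{\alpha,p})}\,V(x)^\alpha; \tag{3}$$
see [7, Lemma 13] or [1, Lemma 7 and Remark 3]. In addition, Jensen's and Hölder's inequalities give
$$\rho I_\alpha(p;V)\ge-\ln\int\Big(\sum_xp(x)V(x)^\alpha\Big)^{1/\alpha}. \tag{4}$$

A code of length $n$ assigns a codeword $x(m)\in\mathscr X^n$ to each of $M$ equiprobable messages. Under message $m$, the output has law $\bigotimes_tV(x_t(m))$. A decoder, which may be randomized, produces a list of at most $L$ messages. The error probability $P_e$ is the probability that the transmitted message is not on the list.

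Let $P_e(n,R)$ be the infimum of $P_e$ over codes with $M=\lceil e^{nR}\rceil$. Let $\underline E(R)$ and $\overline E(R)$ be the lower and upper limits of $-\frac1n\ln P_e(n,R)$.

**Lemma 1.** *Let $p\in\mathcal P(\mathscr X)$, $\rho\in(0,L]$ and $\eta>0$. For all large $n$ and all $M$, there is a code in which every codeword uses each letter $x$ at most $(1+\eta)np(x)$ times and*
$$P_e\le2^{1+\rho}M^\rho e^{-n\rho(I_\alpha(p;V)-\eta)}.$$

This is a form of Augustin's variant of Gallager's bound [8, §2.4]. A proof is included in Appendix A.

## III. Existence of Confusable Codewords

Let $\Delta$ be the set of vectors $s=(s_0,\dots,s_L)$ with positive entries summing to one, and let $\bar s$ be the one with equal entries.

**Definition 2.** For a tuple $\mathbf w=(w_0,\dots,w_L)$ of probability measures and $s\in\Delta$, let
$$H(s;\mathbf w)\triangleq\int\prod_iw_i^{s_i},\qquad\mu(s;\mathbf w)\triangleq-\ln H(s;\mathbf w),\qquad\mu^*(\mathbf w)\triangleq\sup_{s\in\Delta}\mu(s;\mathbf w).$$
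The zero-rate expurgated exponent of $V$ is
$$E_x\triangleq\sup_{p\in\mathcal P(\mathscr X)}\mathbf E\big[\mu(\bar s;V(X_0),\dots,V(X_L))\big],$$
where $X_0,\dots,X_L$ are independent with law $p$.

By Hölder's inequality, $\mu$ is nonnegative and concave in $s$. Hence $\mu(s')\ge c\mu(s)$ whenever $c\in(0,1)$ and $s'_i>cs_i$ for all $i$. This has two consequences.

First, for each $\delta>0$ there is a finite set $G_\delta\subset\Delta$ such that
$$\mu^*(\mathbf w)\le(1+\delta)\max_{s\in G_\delta}\mu(s;\mathbf w)\qquad\forall\mathbf w. \tag{5}$$
Indeed, put $c=\frac1{1+\delta}$ and take the points whose entries are multiples of $1/g$, for an integer $g\ge\frac{L+1}{1-c}$.

Second, $\mu^*\le(L+1)\mu(\bar s)$. Taking $p$ to be the empirical distribution of any given letters $x_0,\dots,x_L$, we get
$$\mu^*(V(x_0),\dots,V(x_L))\le(L+1)^{L+2}E_x. \tag{6}$$

We also have
$$E_0(L)\le E_x. \tag{7}$$
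To see this, take $\rho=L$ and any $p$, and draw the $X_i$ with probabilities proportional to $p(x)e^{(1-\alpha)D_\alpha(V(x)\|q_{\alpha,p})}$. The normalizing constant $z$ is at least $e^{(1-\alpha)I_\alpha(p;V)}$. By (3), $\mathbf E[H(\bar s)]=z^{-(L+1)}\le e^{-LI_\alpha(p;V)}$. Jensen's inequality then gives $\mathbf E[\mu(\bar s)]\ge LI_\alpha(p;V)$.

The next two lemmas are standard tilting bounds, cf. [4], [10], with constants that do not depend on the measures. They are proved in Appendix B.

**Lemma 2.** *Let $w_i$ be finitely many probability measures, and let the weights $s_i\ge\gamma>0$ sum to one. Suppose that $H\triangleq\int\prod_iw_i^{s_i}\ge e^{-B}$, and let $v\triangleq\prod_iw_i^{s_i}/H$. Then*
$$\sum_is_iD_1(v\|w_i)=-\ln H,\qquad\mathrm{Var}_v\Big[\ln\frac v{w_i}\Big]\le2\gamma^{-3}e^B\quad\forall i.$$

**Lemma 3.** *For any $B<\infty$ and $\eta>0$ there is a $K$ with the following property. If $w_i=\bigotimes_{t=1}^kw_{i,t}$ for $i=0,\dots,L$, and $\mu^*(w_{0,t},\dots,w_{L,t})\le B$ for all $t$, then*
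$$\int\min_iw_i\ge\tfrac12\,e^{-(1+\eta)\mu^*(\mathbf w)-K\sqrt k}.$$

A converse therefore needs $L+1$ codewords with small $\mu^*$. For a fixed $s$, averaging over the code bounds $\mu(s)$. The difficulty is that the maximizing $s$ changes from tuple to tuple. The following lemma removes this difficulty by finding a subset on which $H(s)$ hardly depends on the tuple.

**Lemma 4.** *For any finite $G\subset\Delta$, $\ell\in\mathbb Z_+$ and $\eta\in(0,1)$ there is an $N$ with the following property. For each $a\in\{1,\dots,\ell\}$, let $w^a_1,\dots,w^a_N$ be probability measures on a common space. Then there is a set $S\subset\{1,\dots,N\}$ with $|S|\ge1/\eta$ such that*
$$\mathbf E\big|H(s;\mathbf w^a)-\mathbf E[H(s;\mathbf w^a)]\big|\le\eta\qquad\forall s\in G,\ a\le\ell,$$
*where $\mathbf w^a=(w^a_{m_0},\dots,w^a_{m_L})$ and $m_0,\dots,m_L$ are independent and uniform on $S$.*

*Proof.* Let $\Sigma\subset(0,1)$ be the set of all entries of points of $G$. For $\sigma\in\Sigma$, the function $F^{a,\sigma}_m\triangleq(w_m^a)^\sigma$ is a unit vector of $L^{1/\sigma}$. Let $F_S^{a,\sigma}$ be its average over $m\in S$.

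Put $\kappa_\sigma\triangleq1/\min\{\sigma,1-\sigma\}$ and $\kappa\triangleq\max_\sigma\kappa_\sigma$. Clarkson's inequalities [17], combined with the power mean inequality when $\sigma>1/2$, give
$$\Big\|\frac{f+g}2\Big\|^{\kappa_\sigma}+\Big\|\frac{f-g}2\Big\|^{\kappa_\sigma}\le\frac{\|f\|^{\kappa_\sigma}+\|g\|^{\kappa_\sigma}}2\qquad\forall f,g\in L^{1/\sigma}. \tag{8}$$
Define
$$\Phi(S)\triangleq\sum_{a,\sigma}\|F_S^{a,\sigma}\|^{\kappa_\sigma}\in[0,\ell|\Sigma|].$$
Let $\delta\triangleq\eta/(L+1)$. Call $S$ *flat* if, for $m$ uniform on $S$,
$$\mathbf E|\varphi(F^{a,\sigma}_m-F^{a,\sigma}_S)|\le\delta$$
for all $a$, all $\sigma$, and all linear functionals $\varphi$ of norm at most one.

Suppose that $|S|$ is even and that flatness fails for some $a,\sigma,\varphi$. Split $S$ into equal halves $S_+$ and $S_-$, containing the larger and the smaller values of $\varphi(F_m)$ respectively. Let $c$ be a median of these values. Then
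$$\|F_{S_+}-F_{S_-}\|\ge\varphi(F_{S_+}-F_{S_-})=2\,\mathbf E|\varphi(F_m)-c|\ge\mathbf E|\varphi(F_m-F_S)|>\delta.$$
Applying (8) to every term of $\Phi$ gives
$$\tfrac12\big(\Phi(S_+)+\Phi(S_-)\big)\ge\Phi(S)+(\delta/2)^\kappa.$$
Thus passing to one of the halves increases $\Phi$ by at least $(\delta/2)^\kappa$. This can happen at most $h\triangleq\lfloor\ell|\Sigma|(2/\delta)^\kappa\rfloor$ times. Starting from $N\triangleq2^{h+1}\lceil1/\eta\rceil$ indices, we reach a flat set $S$ with $|S|\ge1/\eta$.

By Hölder's inequality, the multilinear form $(f_0,\dots,f_L)\mapsto\int\prod_if_i$ has norm at most one on $\prod_iL^{1/s_i}$. Its value at $(F_{m_i}^{a,s_i})_i$ is $H(s;\mathbf w^a)$, and its value at $(F_S^{a,s_i})_i$ is $\mathbf E[H(s;\mathbf w^a)]$. Replace the arguments one at a time. Given the other indices, the $i$th difference is a functional of norm at most one applied to $F^{a,s_i}_{m_i}-F^{a,s_i}_S$. By flatness, each of the $L+1$ differences has mean absolute value at most $\delta$. ∎

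**Lemma 5.** *For any $B<\infty$ and $\eta>0$ there is an $N>L$ such that the following hold for every channel $V$.*

*(a) If $E_0(L)\le B$, then for any letters $x(1),\dots,x(N)$ there are $L+1$ distinct indices whose output laws satisfy $\mu^*\le E_0(L)+\eta$.*

*(b) If $E_x\le B$, then for any $k\ge1$ and any words $x(1),\dots,x(N)\in\mathscr X^k$ there are $L+1$ distinct indices whose output laws satisfy $\mu^*\le k(E_x+\eta)$.*

*Proof.* Choose $\delta>0$ with $\delta(B+1+\delta)\le\eta$, and let $G=G_\delta$. By (5), it suffices to find a tuple with $\max_G\mu\le E_0(L)+\delta$ in (a), and with $\max_G\mu\le k(E_x+\delta)$ in (b). Below, $\delta'>0$ is a small number that depends only on $B$ and $\delta$. If $|S|\ge1/\delta'$, then $L+1$ independent uniform indices from $S$ fail to be distinct with probability at most $(L+1)^2\delta'$.

(a) Apply Lemma 4 to $w_m=V(x(m))$ with accuracy $\delta'$. Let $f_\sigma$ be the average of $w_m^\sigma$ over $S$. Let $\alpha=\frac1{L+1}$, and let $q$ be the center in (2). Hölder's inequality for the average over $S$ gives $f_\alpha^{L+1}\le\prod_if_{s_i}$ pointwise. Hence
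$$\mathbf E[H(s;\mathbf w)]=\int\prod_if_{s_i}\ge\int f_\alpha^{1/\alpha}\ge\Big(\int f_\alpha\,q^{1-\alpha}\Big)^{1/\alpha}\ge e^{-E_0(L)}.$$
By Markov's inequality, $\max_G\mu>E_0(L)+\delta$ has probability at most $|G|\delta'e^B/(1-e^{-\delta})$. For small $\delta'$, the required tuple exists.

(b) Let $H_t(s)$ be the value of $H$ for the $t$th letters of a tuple of words. By (6), $H_t(s)\in[e^{-B'},1]$, where $B'=(L+1)^{L+2}B$. Choose a polynomial $\sum_{a=0}^\ell c_az^a$ that is within $\delta'$ of $-\ln z$ on this interval.

For $a\ge1$, let $w_m^a$ be the joint law of a uniform position $t\in\{1,\dots,k\}$ and $a$ independent samples from $V(x_t(m))$. Then
$$H(s;\mathbf w^a)=\frac1k\sum_tH_t(s)^a.$$
Thus $\xi(s)\triangleq-\frac1k\sum_t\ln H_t(s)$ is within $\delta'$ of $c_0+\sum_{a\ge1}c_aH(s;\mathbf w^a)$. Lemma 4, with accuracy $\delta'/(1+\sum_a|c_a|)$, gives a set $S$ on which
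$$\mathbf E|\xi(s)-\mathbf E[\xi(s)]|\le3\delta'\qquad\forall s\in G.$$

The function $s\mapsto\mathbf E[\xi(s)]$ is concave and invariant under permutations of the entries of $s$. Hence $\mathbf E[\xi(s)]\le\mathbf E[\xi(\bar s)]$. At each position the $L+1$ letters are i.i.d., so $\mathbf E[\xi(\bar s)]\le E_x$. Therefore $\max_G\xi>E_x+\delta$ has probability at most $3|G|\delta'/\delta$. Since the output laws of the words have $\mu(s)=k\xi(s)$, the required tuple exists for small $\delta'$. None of the constants depends on $k$ or $V$. ∎

## IV. Reliability of Discrete-Time Channels

**Theorem 1.** *For any $R>0$, $\varepsilon>0$ and $B<\infty$ there is an $n_0$ with the following property. On any channel with $E_0(L)\le B$, every code of length $n\ge n_0$ with $M\ge e^{nR}$ messages, each of whose codewords repeats a single letter, satisfies*
$$P_e\ge e^{-n(E_r(R)+\varepsilon)}.$$

**Theorem 2.** *For any channel $V$, used without feedback or input constraints,*
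$$\lim_{R\downarrow0}\underline E(R)=\lim_{R\downarrow0}\overline E(R)=E_x. \tag{9}$$
*If $E_x<\infty$, then*
$$E_r(R)\le\underline E(R)\le\overline E(R)\le E_r(R)+E_x-E_0(L)\qquad\forall R>0. \tag{10}$$
*Furthermore, $\underline E(R)=\overline E(R)=E_r(R)$ for all $R>0$ if and only if $E_x=E_0(L)$.*

Both converses follow from the next lemma, which carries a zero-rate bound to every rate.

**Lemma 6.** *For any $R>0$, $\varepsilon>0$, $B<\infty$ and $N$ there is an $n_0$ with the following property. Let $E_0(L)\le B$ and $E_0(L)\le Z<\infty$. Consider $M\ge e^{nR}$ codewords of length $n\ge n_0$ that satisfy the following condition.*

*$(*)$ For every $k\in\{0,\dots,n\}$ and every decoder that observes only the last $k$ outputs, fewer than $N$ messages have conditional error probability below $e^{-kZ-n\varepsilon}$.*

*Then every decoder has*
$$P_e\ge e^{-n(E_r(R)+Z-E_0(L)+2\varepsilon)}.$$

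*Proof.* Fix $\delta\in(0,R/2)$ with $(2L+3)\delta\le\varepsilon$, and an integer $J\ge LR/\delta$.

*Tilting the letters.* For $j=1,\dots,J$, let $\rho_j=jL/J$ and $\alpha_j=\frac1{1+\rho_j}$. Let $q_j$ be the center of order $\alpha_j$. Let $v_j(x)$ be the probability measure proportional to $V(x)^{\alpha_j}q_j^{1-\alpha_j}$, and put
$$r_j(x)\triangleq D_1(v_j(x)\|q_j),\qquad d_j(x)\triangleq D_1(v_j(x)\|V(x)).$$
By (2) and Lemma 2, $d_j(x)+\rho_jr_j(x)\le E_0(\rho_j)$. In particular, $0\le r_j(x)\le A\triangleq BJ/L$.

We add an index $J+1$, which marks the positions reserved for $(*)$. Set $\rho_{J+1}=L$, $r_{J+1}=0$ and $d_{J+1}=E_0(L)$. By (1),
$$d_j(x)\le E_r(R)+\rho_j(R-r_j(x))\qquad\forall j\le J+1. \tag{11}$$

*Choosing the orders.* For $1\le j\le J$ and $0\le i\le n$, the *schedule* $(j,i)$ assigns the index $j_t=j$ to the first $n-i$ positions and $j_t=j+1$ to the last $i$. Given a schedule, let
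$$r(m)\triangleq\sum_tr_{j_t}(x_t(m)),\qquad d(m)\triangleq\sum_td_{j_t}(x_t(m)).$$
Order the schedules lexicographically. Consecutive schedules differ in at most one position, and the last one has $r(m)=0$.

Give each message the first schedule for which $r(m)\le n(R-2\delta)$. If this schedule is $(1,0)$, then (11) gives $d(m)\le n(E_r(R)+\delta)$. Otherwise $r(m)>n(R-2\delta)-A$, and (11) gives
$$d(m)\le nE_r(R)+\rho_j(nR-r(m))+nLR/J.$$
In both cases,
$$d(m)\le nE_r(R)+(2L+1)n\delta+LA. \tag{12}$$
Some set $\mathscr M$ of at least $\frac M{J(n+1)}$ messages shares one schedule. Let $k$ be the number of positions to which this schedule assigns $J+1$. They are the last $k$ positions.

*Changing the measure.* Let $y$ denote the first $n-k$ outputs. For $m\in\mathscr M$, let $w_m$, $v_m$ and $q$ be the products over these positions of $V(x_t(m))$, $v_{j_t}(x_t(m))$ and $q_{j_t}$ respectively. Then
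$$D_1(v_m\|q)=r(m),\qquad D_1(v_m\|w_m)=d(m)-kE_0(L).$$
By Lemma 2, both log-likelihood ratios have variance at most $cn$ under $v_m$, where $c$ depends only on $B$, $J$ and $L$. Hence, for large $n$, Chebyshev's inequality gives $v_m(\mathscr G_m)\ge1/2$ for
$$\mathscr G_m\triangleq\big\{y:\ v_m\le e^{n(R-\delta)}q,\quad v_m\le e^{d(m)-kE_0(L)+n\delta}w_m\big\}.$$

With $y$ fixed, the decoder is a decoder for the last $k$ outputs. Let $P_m(y)$ be its error probability under message $m$, and let $\beta=e^{-kZ-n\varepsilon}$. By $(*)$, fewer than $N$ messages have $P_m(y)<\beta$. Therefore, pointwise in $y$,
$$\sum_{m\in\mathscr M}\mathbb 1_{\mathscr G_m}v_mP_m\ge\beta\Big(\sum_{m\in\mathscr M}\mathbb 1_{\mathscr G_m}v_m-Ne^{n(R-\delta)}q\Big).$$
The integral of the right side is at least $\beta(|\mathscr M|/2-Ne^{n(R-\delta)})$, which exceeds $\beta|\mathscr M|/4$ for large $n$. The second condition defining $\mathscr G_m$ and (12) now give
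$$P_e\ge\frac1M\sum_{m\in\mathscr M}\int_{\mathscr G_m}w_mP_m\ge\frac{e^{-nE_r(R)-k(Z-E_0(L))-n\varepsilon-(2L+2)n\delta-LA}}{4J(n+1)}.$$
Since $k\le n$ and $(2L+3)\delta\le\varepsilon$, the claim follows for large $n$. Each requirement on $n$ involves only $L,R,\varepsilon,B$ and $N$. ∎

*Proof of Theorem 1 and of the upper bound in (10).* For Theorem 1, put $Z=E_0(L)$. For (10), put $Z=B=E_x$, which is allowed by (7). Since $\varepsilon$ is arbitrary, it suffices to verify $(*)$ for all $n$ beyond a threshold that depends only on $B$ and $\varepsilon$.

Choose $\eta\in(0,1)$ with $\eta(B+2)\le\varepsilon/2$, and take $N$ from Lemma 5. Consider any $N$ messages and any $k\ge1$. By part (a) or part (b) of that lemma, respectively, there are $L+1$ of these messages whose last $k$ outputs have laws $w_0,\dots,w_L$ with $\mu^*(\mathbf w)\le k(Z+\eta)$. At each position, $\mu^*$ is at most $B+1$ in the first case. In the second case it is at most $(L+1)^{L+2}B$, by (6).

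Every list omits one of these $L+1$ messages, so their conditional error probabilities sum to at least $\int\min_iw_i$. By Lemma 3, one of them is at least
$$\frac{e^{-(1+\eta)k(Z+\eta)-K\sqrt k}}{2(L+1)}\ge\frac{e^{-kZ-n\varepsilon/2-K\sqrt n}}{2(L+1)}.$$
For large $n$, this exceeds $e^{-kZ-n\varepsilon}$. If $k=0$, one of any $L+1$ messages has error probability at least $\frac1{L+1}$, which exceeds $e^{-n\varepsilon}$ for large $n$. Thus $(*)$ holds. ∎

*Proof of the rest of Theorem 2.* Lemma 1 gives $\underline E\ge E_r$, whether or not $E_x$ is finite. Since $E_r\le E_0(L)$, (10) gives $\overline E\le E_x$.

The reverse inequality in (9) is the usual expurgation argument. Let $\theta<E_x$, choose $p$ with $\mathbf E[\mu(\bar s)]>\theta$, and draw $2M$ codewords with i.i.d. letters of law $p$. By Chernoff's bound, a given set of $L+1$ codewords has $\mu(\bar s)\le n\theta$ with probability at most $e^{-nc}$, for some $c>0$. If $LR<c$ and $n$ is large, the expected number of such sets is at most $M$. Hence some realization contains $M$ codewords with no such set among them.

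Decode to the $L$ most likely messages. Under $w_0$, the probability that $w_1,\dots,w_L$ are all at least $w_0$ is at most $H(\bar s;\mathbf w)$. Thus $P_e\le M^Le^{-n\theta}$, and $\underline E(R)\ge\theta-LR$ for all $R<c/L$. This proves (9).

If $E_x=E_0(L)<\infty$, then (10) gives $\underline E=\overline E=E_r$. If $E_x=E_0(L)=\infty$, all three functions are infinite. The converse implication follows from (9) by letting $R\downarrow0$. ∎

**Example 1** (Unlimited orthogonal signaling). Let $\mathscr X=\mathbb Z_+$. Let $V(x)$ be the infinite product with factor $w$ at coordinate $x$ and factor $w'$ elsewhere, for arbitrary probability measures $w$ and $w'$. Put $\alpha=\frac1{L+1}$ and $g(\sigma)=-\ln\int w^\sigma w'^{\,1-\sigma}$, with $g(1)=0$.

A tuple whose distinct letters have multiplicities $c_1,c_2,\dots$ has $\mu(\bar s)=\sum_ig(c_i\alpha)$. Since $g$ is concave and nonnegative, this is at most $(L+1)g(\alpha)$, with equality when all letters differ. Applying (4) to uniform distributions on large sets gives $E_0(L)\ge(L+1)g(\alpha)\ge E_x$. By (7) and Theorem 2, the reliability function is $E_r$ at every positive rate.

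## V. Reliability of Continuous-Time Channels

**Definition 3.** A *stationary continuous-time memoryless channel* is a family of channels $(W_t)_{t>0}$ with a common input set $\mathscr X$ and the following property. For all $t,t'>0$, some transition probability that does not depend on $x$ maps $W_t(x)\otimes W_{t'}(x)$ to $W_{t+t'}(x)$ for every $x$.

Here $W_t(x)$ describes what is observed when $x$ is held for a time $t$. The condition says that nothing is lost by observing two parts of an interval separately. For example, $W_t(x)$ may be the law at time $t$ of any Lévy process in $\mathbb R^d$ whose characteristics are chosen by $x$. The transition probability then adds the two increments.

A code of duration $T$ consists of slot lengths $t_1,\dots,t_\ell>0$ summing to $T$, codewords $x(m)\in\mathscr X^\ell$, and a decoder. The number of slots is finite but unrestricted. Under message $m$, the output has law $\bigotimes_jW_{t_j}(x_j(m))$. The *composition* of a codeword assigns to each letter the fraction of the time for which it is used.

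Given $\mathscr A\subset\mathcal P(\mathscr X)$, let $P_e(T,R)$ be the infimum of $P_e$ over codes of duration $T$ with $\lceil e^{RT}\rceil$ messages and all compositions in $\mathscr A$.

**Definition 4.** The Augustin information and capacity per unit time are
$$\imath_\alpha(p)\triangleq\sup_{t>0}\frac{I_\alpha(p;W_t)}t,\qquad C_\alpha\triangleq\sup_{p\in\mathscr A}\imath_\alpha(p).$$
In this section, $E_0$ and $E_r$ are given by (1) with this $C_\alpha$.

**Theorem 3.** *For any stationary continuous-time memoryless channel, any nonempty convex $\mathscr A\subset\mathcal P(\mathscr X)$, any list size $L\in\mathbb Z_+$ and any $R>0$,*
$$\lim_{T\to\infty}-\frac1T\ln P_e(T,R)=E_r(R)\in[0,\infty].$$

The proof uses the concavity of $\imath_\alpha$.

**Lemma 7.** *If $p=\sum_jc_jp_j$ is a finite convex combination with $c_j>0$, then $\sum_jc_j\imath_\alpha(p_j)\le\imath_\alpha(p)$.*

*Proof.* We may assume $\imath_\alpha(p)<\infty$. The function $f(t)=I_\alpha(p;W_t)$ is subadditive, by the additivity of $D_\alpha$ and the data processing inequality. Cutting an interval of length $t$ into pieces of length $h$ and a remainder gives
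$$f(t)\le\tfrac th f(h)+h\,\imath_\alpha(p).$$
Hence $f(h)/h\to\imath_\alpha(p)$ as $h\downarrow0$.

As an infimum of linear functions of the input distribution, $I_\alpha$ satisfies
$$\sum_jc_jI_\alpha(p_j;W_h)\le I_\alpha(p;W_h).$$
So each $\imath_\alpha(p_j)$ is finite, and it is a limit in the same way. Divide by $h$ and let $h\downarrow0$. ∎

*Proof of Theorem 3.* For the direct part, fix $p\in\mathscr A$, $\rho\in(0,L]$ and $t,\eta>0$. Apply Lemma 1 to $W_t$ with $n=\lfloor T/((1+\eta)t)\rfloor$. Each codeword uses each letter $x$ for a time of at most $Tp(x)$. Fill the remaining time so that every composition is exactly $p$, using a common refinement of the added slots. The decoder ignores these slots. The resulting exponent is at least
$$\rho\,\frac{I_\alpha(p;W_t)-\eta}{(1+\eta)t}-\rho R.$$
The supremum over $\eta,t,p$ and $\rho$ is $E_r(R)$.

For the converse we may assume $E_0(L)<\infty$, since otherwise $E_r(R)=\infty$. Given a code of duration $T\ge1$, let $n=\lfloor T\rfloor$. Define a channel $V$ whose letters are the messages:
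$$V(m)\triangleq\bigotimes_jW_{t_j/n}(x_j(m)).$$
By Definition 3, a single transition probability maps $V(m)^{\otimes n}$ to the output law of message $m$, for every $m$. The given decoder therefore defines a randomized decoder, with the same error probability, for a repetition code of length $n$ on $V$. This code has at least $e^{nR}$ messages.

Let $\pi$ be any distribution on the messages, and let $p_j$ be the law of $x_j(m)$ under $\pi$. Then $p=\sum_j\frac{t_j}Tp_j$ is the $\pi$-average of the compositions, so $p\in\mathscr A$. Using a product of Augustin means as the output measure, and then Lemma 7, we get
$$I_\alpha(\pi;V)\le\sum_jI_\alpha(p_j;W_{t_j/n})\le\sum_j\frac{t_j}n\,\imath_\alpha(p_j)\le\frac Tn\,C_\alpha.$$
Hence the functions (1) of the channel $V$ satisfy
$$E_0^V(L)\le2E_0(L),\qquad E_r^V(R)\le E_r(R)+E_0(L)/n.$$
The channel $V$ changes with the code, but the threshold $n_0$ in Theorem 1 does not. Thus, for every $\varepsilon>0$ and all large $T$,
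$$P_e(T,R)\ge e^{-n(E_r(R)+\varepsilon)-E_0(L)}.\qquad∎$$

**Example 2** (Gaussian and Poisson outputs). Let each letter $x$ specify a drift $a_x\in\mathbb R^d$ and an integrable intensity $\lambda_x\ge0$ on a mark space with $\sigma$-finite measure $\nu$. Let $W_t(x)$ be the product of the normal law $\mathcal N(ta_x,tI)$ and the law of a Poisson process with intensity $t\lambda_x$. Appendix C shows that, for $X$ of law $p$,
$$\rho\,\imath_\alpha(p)=\frac\rho{1+\rho}\,\frac{\mathbf E\|a_X-\mathbf E[a_X]\|^2}2+\int\Big(\mathbf E[\lambda_X]-\mathbf E\big[\lambda_X^{\frac1{1+\rho}}\big]^{1+\rho}\Big)\,\mathrm d\nu. \tag{13}$$
The first term gives the exponent of the infinite-bandwidth Gaussian channel. The second, with a single mark, gives Wyner's exponent [12]. Theorem 3 applies to any set of pairs $(a_x,\lambda_x)$ under any convex constraint.

**Example 3** (The classical converses are not tight). In Example 2, take $d=1$, a single mark and $L=1$. Let the letters be all pairs $(a,\lambda)\in\mathbb R\times[0,\infty)$, with the constraint $\mathbf E[a^2/2+3\lambda]\le1$. By (13),
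$$E_0(\rho)=\max\Big\{\frac\rho{1+\rho},\frac13\Big\}.$$
The first value is attained by $a=\pm\sqrt2$, and the second is approached by rare intense pulses. Theorem 3 gives the reliability function $\max\{\frac12-R,\frac13\}$.

The sphere packing exponent is the supremum in (1) taken over all $\rho>0$. It equals $\max\{(1-\sqrt R)^2,\frac13\}$ for $R\le1$ and $\frac13$ beyond, so it stays strictly above the line $\frac12-R$. Hence both the sphere packing bound and the straight-line bound drawn from $(0,\frac12)$ are strictly loose for $0<R\le\frac16$.

## VI. Discussions

Several ingredients of the proofs are classical. Halving a code until a bounded potential stops growing is Berlekamp's idea [4], [5]; his potential is a Euclidean function of the letter frequencies. The proofs in [9], [10] use Ramsey's theorem and joint types instead. The fact that a uniformly convex ball contains no deep, well-separated dyadic tree is standard in Banach space theory; see [18]. Lemma 4 combines halving with the $L^\tau$ lifting of [1], and this makes the number of codewords required independent of both alphabets.

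In Lemma 6, the use of Augustin centers with an order that depends on the codeword follows Augustin's method [6], [8]. Splitting the block into two parts follows the straight-line argument of [4]. The difference is that the order and the splitting point are chosen together, along one path that stops at $\rho=L$. This produces $E_r$ even when $E_0$ is not concave, as in Example 3.

The results concern exponents only and give no information on prefactors. Theorem 2 does not cover input constraints. Theorem 3 does not cover feedback or channels with memory. It also relies on unlimited switching: fixing the slot length returns one to the discrete-time problem, which remains open at general rates.

## Appendix

### A. Proof of Lemma 1

Write $q=q_{\alpha,p}$ and $I=I_\alpha(p;V)$. Let $Q$ be $p^{\otimes n}$ conditioned on the words that satisfy the letter counts in the lemma and
$$\sum_tD_\alpha(V(x_t)\|q)\ge n(I-\eta).$$
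For large $n$, these words have probability at least $1/2$. Let $w_x$ be the output law of the word $x$. By (3),
$$f\triangleq\sum_xQ(x)w_x^\alpha\le2e^{-(1-\alpha)n(I-\eta)}(q^{\otimes n})^\alpha.$$

Draw the codewords independently from $Q$, and decode to the $L$ most likely messages. Given the transmitted word $x$ and the output, any other codeword is at least as likely with probability at most $f/w_x^\alpha$. An error requires $L$ such codewords. Its conditional probability is therefore at most
$$\min\{1,(Mf/w_x^\alpha)^L\}\le(Mf/w_x^\alpha)^\rho.$$
Since $1-\alpha\rho=\alpha$, the average error probability is at most
$$M^\rho\int f^{1+\rho}\le2^{1+\rho}M^\rho e^{-n\rho(I-\eta)}.\qquad∎$$

### B. Proofs of Lemmas 2 and 3

For Lemma 2, let $g=\prod_iw_i^{s_i}$, and put $z_i=\ln(w_i/g)$ on $\{g>0\}$. Then $\sum_is_iz_i=0$. Hence $z\triangleq\max_iz_i\ge0$ and $|z_i|\le z/\gamma$.

There are at most $1/\gamma$ measures, and $\mathbf E_v[e^{z_i}]\le1/H\le e^B$ for each. Thus
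$$\mathbf E_v[z_i^2]\le\gamma^{-2}\,\mathbf E_v[z^2]\le2\gamma^{-2}\,\mathbf E_v[e^z]\le2\gamma^{-3}e^B.$$
Both claims follow from $\ln(v/w_i)=-z_i-\ln H$. ∎

For Lemma 3, choose $\gamma\in(0,\frac1{L+1})$ with $(1-L\gamma)^{-1}\le1+\eta$. The function $\mu(\cdot;\mathbf w)$ is finite and concave on $\Delta$, hence continuous. Let $s^*$ maximize it on the compact set $\Delta_\gamma=\{s\in\Delta:\min_is_i\ge\gamma\}$. Define $v$ and $z_i$ as above, at $s^*$. For $s\in\Delta_\gamma$ and $h\in(0,1]$,
$$\mathbf E_v\big[e^{h\sum_is_iz_i}\big]=\frac{H(s^*+h(s-s^*);\mathbf w)}{H(s^*;\mathbf w)}\ge1.$$
Subtract one, divide by $h$, and let $h\downarrow0$. Monotone convergence gives $\mathbf E_v[\sum_is_iz_i]\ge0$, that is,
$$\sum_is_iD_1(v\|w_i)\le\mu(s^*;\mathbf w).$$
Taking $s_i=1-L\gamma$ shows that $D_1(v\|w_i)\le(1+\eta)\mu^*(\mathbf w)$ for every $i$.

The measure $v$ is a product. Lemma 2, applied to each factor, bounds the variance of $\ln(v/w_i)$ by $2k\gamma^{-3}e^B$. Let $K^2=4(L+1)\gamma^{-3}e^B$. By Chebyshev's inequality and the union bound,
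$$\min_iw_i\ge v\,e^{-(1+\eta)\mu^*(\mathbf w)-K\sqrt k}$$
on a set of $v$-measure at least $1/2$. Integrating over this set proves the lemma. ∎

### C. Proof of (13)

Let $\Psi$ be the right side of (13). Put $\bar a=\mathbf E[a_X]$ and $\lambda_*=\mathbf E[\lambda_X^\alpha]^{1/\alpha}$. Let $q_t$ be the Gaussian–Poisson law with these parameters, and let $\Lambda_x=\mathrm dW_t(x)/\mathrm dq_t$ for $x$ in the support of $p$. The density exists because $\lambda_x\le p(x)^{-1/\alpha}\lambda_*$ and $\lambda_*\le\mathbf E[\lambda_X]$.

The Gaussian and Poisson exponential formulas give $\mathbf E_{q_t}\big[\prod_{i=1}^k\Lambda_{x_i}^\alpha\big]=e^{t\psi(x_1,\dots,x_k)}$, where
$$\psi=\frac{\alpha^2}2\Big\|\sum_i(a_{x_i}-\bar a)\Big\|^2-\frac\alpha2\sum_i\|a_{x_i}-\bar a\|^2+\int\lambda_*\Big(\prod_i\frac{\lambda_{x_i}^\alpha}{\lambda_*^\alpha}-1\Big)\mathrm d\nu-\alpha\sum_i\int(\lambda_{x_i}-\lambda_*)\,\mathrm d\nu.$$
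Average over independent $X_1,\dots,X_k$ of law $p$. The cross terms in the first square have mean zero, and so does the third term. Hence
$$\mathbf E[\psi(X_1,\dots,X_k)]=-k\alpha\Psi.$$

For $k=1$, this says that $\rho\sum_xp(x)D_\alpha(W_t(x)\|q_t)=t\Psi$. Thus $\rho\,\imath_\alpha(p)\le\Psi$.

Now take an integer $k\ge1/\alpha$, and let $Y=\sum_xp(x)\Lambda_x^\alpha$. As $t\downarrow0$, we have $\mathbf E_{q_t}[Y^k]=1-k\alpha\Psi t+O(t^2)$. By (4) and Jensen's inequality,
$$\rho I_\alpha(p;W_t)\ge-\ln\mathbf E_{q_t}[Y^{1/\alpha}]\ge-\frac1{k\alpha}\ln\mathbf E_{q_t}[Y^k]=\Psi t+O(t^2).$$
Thus $\rho\,\imath_\alpha(p)\ge\Psi$. ∎
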